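\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\qu}{\overline{u}}
\newcommand{\qy}{\overline{y}}
\newcommand{\qA}{\overline{A}}
\newcommand{\dist}{\operatorname{dist}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}
\title{Linear system identification from perturbed data\\ is NP-hard with four parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the input and the output of a linear system are measured with bounded errors, the regression matrix is perturbed in a Toeplitz pattern. If this pattern is ignored, a model with a fixed number of parameters, or with known signs, is identified by linear programming. We prove that both facts fail for the exact problem, unless P $=$ NP. It is NP-hard to decide whether some finite impulse response model with four coefficients is consistent with a data record, even if the coefficients are known to be positive. With three coefficients, the whole feasible set can be computed in quasi-polynomial time. For a larger fixed order, hardness persists with a bounded number of bits per sample, the parameter intervals are hard to approximate, and moment relaxations need order $\Omega(\sqrt m)$ on $m$ samples. Conversely, every fixed order is tractable if the noise bounds may be enlarged by a factor $1+\varepsilon$.
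\end{abstract}

\section{Introduction}\label{sec:intro}
In errors-in-variables (EIV) identification, the input of a system is recorded no more exactly than its output. Often only a bound on the errors is available, for instance when the data are quantized. The data then determine a set of models, called the feasible parameter set. Set membership identification asks whether this set is empty, how far it extends along each coordinate, and which of its points is the simplest.

Two approaches are in use. The \emph{static} one lets each entry of the regression matrix be perturbed separately. The feasible set is then a polyhedron in each orthant \cite{op64,cer93}, so the only difficulty lies in the signs of the parameters. In \cite{cfr19}, this is used to find sparse models by linear programming (LP) when the signs are known. In \cite{fcr20}, Fosson, Cerone and Regruto add a stage that estimates the signs. However, an input sample fills a whole diagonal of the regression matrix and carries a single error, so the static set is only an outer bound. The \emph{dynamic} approach respects this Toeplitz structure, and \cite{fcr20} leaves it open.

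The available methods for the dynamic problem rely on moment relaxations \cite{las01,cpr12,clpr14,mds22}, which converge as their order grows. To our knowledge, it has not been settled whether a bounded order suffices, or whether any exact polynomial-time method exists, even for models with few parameters.

Known lower bounds do not answer this question. They need a growing number of parameters \cite{pr93}, a growing number of uncertainty blocks \cite{tc98}, or a nonlinear system \cite{szn09}. Moreover, for a fixed number of parameters the neighboring problems are all easy: the static problem, the problem with exact input, and the problem with a bound on the total noise energy.

\subsection{Contribution}
We show that the dynamic problem is hard for a fixed, very small number of parameters, and we locate the threshold. Consider a finite impulse response (FIR) model with $n$ coefficients and a record of $m$ outputs.

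First, deciding whether the feasible set is empty is NP-hard for every fixed $n\geq4$, also with known signs (Theorem \ref{th:four}). Second, for $n\leq3$ the set can be computed in quasi-polynomial time (Theorem \ref{th:three}). Hence four is the smallest NP-hard case, unless all of NP is solvable in quasi-polynomial time. Third, for a larger fixed $n$, hardness holds for low-precision data. It extends to the approximation of the parameter intervals and to the dynamic version of the $\ell_1$ problem of \cite{fcr20}, and it comes with an unconditional lower bound for moment relaxations (Theorem \ref{th:bits}). Fourth, every fixed order admits a fully polynomial approximation scheme in the noise bound (Theorem \ref{th:eps}).

Section \ref{sec:ps} defines the problem. Section \ref{sec:fold} presents the construction behind the lower bounds, which are proved in Section \ref{sec:an}. Section \ref{sec:alg} contains the algorithms, and Section \ref{sec:con} lists what remains open.

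\section{Problem statement}\label{sec:ps}
We consider the FIR model
\begin{equation}\label{fir}
y_t=(x*u)_t:=\sum_{j=0}^{n-1}x_ju_{t-j},\qquad t=1,\dots,m.
\end{equation}
It is the ARX model of \cite{fcr20} without autoregressive terms. A \emph{record} consists of rational measurements $\qu_{2-n},\dots,\qu_m$ and $\qy_1,\dots,\qy_m$, and of rational bounds $\Delta_u,\Delta_y>0$. Its feasible parameter set is
\begin{equation}\label{fps}
\D=\{x\in\R^n:\ \exists u,\ \|u-\qu\|_\infty\leq\Delta_u,\ \|x*u-\qy\|_\infty\leq\Delta_y\}.
\end{equation}
\emph{Validation} is the problem of deciding whether $\D\neq\emptyset$. The \emph{uncertainty interval} of $x_j$ is $[\inf_\D x_j,\sup_\D x_j]$. The \emph{dynamic $\ell_1$ problem} is $\min_\D\|x\|_1$. An exact method for either of the last two problems also solves validation. Running times are measured in bit operations.

If $\qA$ is the Toeplitz matrix with entries $\qu_{t-j}$, the static set is
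\[
\D_s=\{x:\ \|\qA x-\qy\|_\infty\leq\Delta_y+\Delta_u\|x\|_1\}\supseteq\D .
\]
\begin{remark}\label{rem:static}
For $m<n$, the static problem $\min_{\D_s}\|x\|_1$ of \cite{fcr20} needs no sign information. Minimize $t$ subject to $\|x\|_1\leq t$ and $\|\qA x-\qy\|_\infty\leq\Delta_y+\Delta_ut$. The value $t^\star$ of this LP is a lower bound. Moving an optimal $x$ along $\ker\qA$ until $\|x\|_1=t^\star$ gives a point of $\D_s$. Similar reformulations appear in \cite{rt13}. The difficulty studied here is thus caused by the Toeplitz structure.
\end{remark}

For fixed $x$, membership in $\D$ is an LP in $u$. General LPs with one non-convex quadratic term are NP-hard \cite{pv91,mat96}, and so are polynomial problems of bounded treewidth \cite{bm18}. Those reductions choose the constraint matrix or the nonlinear constraints freely. In \eqref{fps}, all the rows have the same $n$ coefficients, and each sample has one interval constraint of prescribed width. Only the centers of the intervals can be chosen.

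\section{Folding approach}\label{sec:fold}
The plan is to store a combinatorial object in the digits of one parameter $\theta$, and to make the input errors read these digits.

\subsection{Reading digits by linear inequalities}\label{sec:ex}
The mechanism is easiest to see without the Toeplitz restriction. The following example is a known idea: it is a Klee--Minty cube whose vertices project onto a parabola, see \cite{ghot13} and the related folding in \cite{bn01}.

\medskip\noindent{\bf Example.} Given $\theta\in[0,1]$, consider
\begin{equation}\label{km}
\begin{gathered}
s_0=\theta,\qquad z_0=(1-\theta)s_0,\qquad s_V=z_V=0,\\
s_{i+1}\leq8s_i,\qquad s_{i+1}\leq8-8s_i,\qquad z_{i+1}=64z_i-7s_{i+1}\qquad(0\leq i<V).
\end{gathered}
\end{equation}
The defects $\delta_i=z_i-s_i(1-s_i)$ satisfy $\delta_0=\delta_V=0$ and
\[
\delta_{i+1}=64\delta_i+(8s_i-s_{i+1})(8-8s_i-s_{i+1}).
\]
The products are non-negative, so they all vanish. Hence there are $\chi_i\in\{0,1\}$ with
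\begin{equation}\label{digits}
s_i=\chi_i+(1-2\chi_i)s_{i+1}/8 .
\end{equation}
By backward induction, $s_i\in[0,1]$ and $|s_i-\chi_i|\leq1/8$, so $\theta$ determines $\chi$. Conversely, every $\chi\in\{0,1\}^V$ gives a solution. Thus \eqref{km} is linear in $(s,z)$ and is feasible for exactly $2^V$ values of $\theta$.

\subsection{Folding with four coefficients}\label{sec:cells}
We now build a fold from the single filter $(1,\varphi,1,1)$, where $\varphi=(1+\sqrt5)/2$. Put
\[
\psi=1/\varphi=\varphi-1,\qquad\zeta=\psi^6,\qquad\kappa=(1-\psi^3)^2=\psi(1-\zeta).
\]
The last equality follows from $1-\psi^3=2\psi^2$ and $1+\psi^3=2\psi$. Given real numbers $b,c_1,\dots,c_N$, called offsets, define
\begin{equation}\label{F}
\sigma_1=c_1,\qquad\sigma_{i+1}=c_{i+1}-\zeta|\sigma_i|,\qquad F=b+\kappa\sum_{i=1}^N|\sigma_i|.
\end{equation}
The \emph{cell system} below is feasible exactly when $F\leq0$.

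There are $2N+2$ cells. Each has five variables $e,f,\alpha,\beta,\gamma$, except the last, which has only $e,f,\alpha$. For each cell but the last, with primes referring to the next cell, let
\begin{equation}\label{rows}
\begin{aligned}
R_1&=\beta+\varphi\alpha+f+e,&\quad R_3&=-\varphi f'-\varphi^2e'+\gamma+\beta+\varphi\hat c,\\
R_2&=\gamma+\varphi\beta+\alpha+f,&\quad R_4&=-\varphi\alpha'-\varphi^2f'-\varphi e'+\gamma+\hat c+\hat b .
\end{aligned}
\end{equation}
Here $\hat c=c_i$ in cell $2i-1$ for $i\leq N$, and $\hat b=b$ in cell 1. Elsewhere they are zero. The inequalities are
\[
\begin{array}{ll}
\text{each cell but the last:}&R_1\leq0,\quad R_3\geq0,\quad R_4\leq0,\quad e\geq0;\\
\text{each odd cell:}&R_2\geq0;\\
\text{each even cell but the last:}&R_2\leq0,\quad f\leq0;\\
\text{the first cell:}&f\geq0,\quad\alpha\geq0;\\
\text{the last cell:}&f\leq0,\quad\alpha\leq0.
\end{array}
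\]
Multiply the variables of cell $l$ by $(-\varphi)^l$, and list all the variables in order as one sequence. Up to the offsets, the quantities $(-\varphi)^lR_1,\dots,(-\varphi)^lR_4$ are then the outputs of the filter $(1,\varphi,1,1)$ at the times of $\beta,\gamma,f',\alpha'$. So each input and each output carries at most one inequality. This is what a wide interval constraint can impose.

\subsection{Summary of the reduction}
The reduction has three stages.
\begin{enumerate}
\item Encode a coloring problem as the question whether $F\leq0$ for some $\theta$, with $c_i$ affine in $\theta$ and $b$ quadratic in $\theta$.
\item Replace $F\leq0$ by the cell system.
\item Choose a record that fixes $x_1,x_2,x_3$ and lets $x_0$ vary with $\theta$. The product of $x_0$ with one input error supplies the term $\theta^2$.
\end{enumerate}

\section{Analysis of the folding approach}\label{sec:an}
We twice use the ruler $\rho_k=2Vk^2+k$, $k=1,\dots,V$. Its differences $\rho_k-\rho_l$, $k\neq l$, are pairwise distinct. Indeed, the residue of a difference modulo $2V$ gives $k-l$, and the rest gives $k^2-l^2$. We write $t_+=\max(t,0)$, and $C$ denotes absolute constants.

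\subsection{Analysis for four parameters}
\begin{theorem}\label{th:four}
For every fixed $n\geq4$, validation is NP-hard. This holds with $\Delta_u=\Delta_y$, and also if $x$ is required to be non-negative. For $n=4$, it holds for records such that every $x\in\D$ is within $10^{-2}$ of $(1,\varphi,1,1)$.
\end{theorem}
Two lemmas prepare the proof. The first is a robust analysis of the cell system.
\begin{lemma}\label{lem:cells}
Let $\Gamma=|b|+\max_i|c_i|$. If $F\leq0$, the cell system has a solution. If a point violates no inequality by more than $\xi\geq0$, then $F\leq CN\xi$, and all its variables have magnitude at most $CN^2(\Gamma+\xi)$.
\end{lemma}
\begin{proof}
In each cell, replace $(e,f,\alpha)$ by the coordinates
\[
s=\varphi e+f,\qquad d=\varphi e-f,\qquad z=\varphi(\alpha+f).
\]
Then $e\geq0$ means $d\geq-s$, and $f\leq0$ means $d\geq s$. From $\varphi^2=\varphi+1$ we get
\[
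R_2-\psi R_1=\gamma+\beta-\psi^2d,\qquad R_2-\varphi R_1=\gamma-z-d.
\]
Also $R_3=\gamma+\beta-\varphi(s'-\hat c)$ and $R_4=\gamma-z'-(s'-\hat c)+\hat b$. Therefore
\begin{equation}\label{rec}
\begin{aligned}
\varphi(s'-\hat c)&=\psi^2d-\psi R_1+R_2-R_3,\\
z'+(s'-\hat c)&=z+\hat b+d-\varphi R_1+R_2-R_4 .
\end{aligned}
\end{equation}

Suppose that $F\leq0$. Take $e=f=\alpha=0$ in cell 1, and set every $R_j$ to zero. This determines $\beta,\gamma,s',z'$ in each cell and leaves $d'$ free. Choose $d=-s$ in the odd cells, $d=s$ in the last cell, and $d=|s|$ in the other even cells. With subscripts for cell numbers, \eqref{rec} gives $s_{2i}=\sigma_i$, $z_2=b$ and $z_{2i+2}=z_{2i}+\kappa|\sigma_i|$. In the last cell, $f=0$ and $\alpha=\psi F\leq0$. So all the inequalities hold.

For the second claim, put $h(\lambda)=1-\psi^3(1-\lambda)$. By \eqref{rec}, for every $\lambda$,
\begin{equation}\label{dual}
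\begin{aligned}
z'+\lambda(s'-\hat c)={}&z+\hat b+h(\lambda)d-\big(\varphi-\psi^2(1-\lambda)\big)R_1\\
&+\psi(\psi+\lambda)R_2+\psi(1-\lambda)R_3-R_4 .
\end{aligned}
\end{equation}
At a solution, the four terms in $R_j$ are non-negative if $\lambda\in[-\psi,1]$ in an odd cell, or $\lambda\in[-1,-\psi]$ in an even cell. Moreover, $h$ maps $[-\psi,1]$ onto $[\psi,1]$, and $h(-h(\lambda))=\kappa-\zeta\lambda$.

Take any numbers with $\lambda_{N+1}=0$ and $|\lambda_i|\leq\kappa-\zeta\lambda_{i+1}$. Since $\kappa+\zeta\psi=\psi$, they lie in $[-\psi,\psi]$. Apply \eqref{dual} with $\lambda=\lambda_{i+1}$ in cell $2i+1$, and with $\lambda=-h(\lambda_{i+1})$ in cell $2i$. For $1\leq i\leq N$, with $c_{N+1}=0$, the inequalities of the system give
\begin{align*}
z_{2i+2}+\lambda_{i+1}(s_{2i+2}-c_{i+1})&\geq z_{2i+1}-h(\lambda_{i+1})s_{2i+1}\\
&\geq z_{2i}+(\kappa-\zeta\lambda_{i+1})d_{2i}\ \geq\ z_{2i}+\lambda_is_{2i}.
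\end{align*}
In cell 1, with $h=h(\lambda_1)$, we have $z+hd=\varphi\alpha+(\varphi-h)f+h\varphi e\geq0$. Hence $z_2+\lambda_1(s_2-c_1)\geq b$. In the last cell, $z\leq0$. Adding these steps, and keeping the slacks of the inequalities, yields an identity valid at every point:
\begin{equation}\label{cert}
-b-\sum_{i=1}^N\lambda_ic_i=\text{a combination of the $O(N)$ slacks, with weights in }[0,C].
\end{equation}

First choose $\lambda_i=\operatorname{sign}(\sigma_i)(\kappa-\zeta\lambda_{i+1})$. Substituting $c_i=\sigma_i+\zeta|\sigma_{i-1}|$, with $\sigma_0=0$, gives $\sum\lambda_ic_i=\kappa\sum|\sigma_i|$. Each slack is at least $-\xi$, so $F\leq CN\xi$.

Next choose all $\lambda_i=0$. Since $-1<-h(0)<-\psi$, every slack now has a weight bounded below by a positive constant. So every slack has magnitude at most $C(|b|+N\xi)$. This bounds all the $R_j$, all of cell 1, and $s,d$ in the even cells but the last. In each remaining cell, the first line of \eqref{rec} bounds $s$, and either $e$ or $f$ is a slack, so $d$ is bounded too. These bounds are $C(\Gamma+N\xi)$. Summing the second line of \eqref{rec} bounds every $z$ by $CN(\Gamma+N\xi)$. Finally, \eqref{rows} bounds $\beta$ and $\gamma$.
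\end{proof}

We reduce from the following NP-complete problem \cite{lov73}: given triples in $\{1,\dots,V\}$, is there a coloring with two colors and no monochromatic triple? If so, we call the instance colorable.
\begin{lemma}\label{lem:col}
From an instance, one can compute in polynomial time affine functions $c_1(\theta),\dots,c_N(\theta)$ and a quadratic function $b(\theta)$, with coefficients in $\mathbb Q(\sqrt5)$, such that the following holds. If the instance is colorable, then $F(\theta)\leq0$ for some $\theta\in[0,2]$. Otherwise, $F(\theta)\geq1$ for all $|\theta|\leq30$.
\end{lemma}
\begin{proof}
Let $\tau=1/(2-\zeta)$ and $\omega=\zeta\tau<1/30$. Define
\[
M_L=\sum_{i=0}^{L-1}\omega^i,\qquad E_L=\Big\{\sum_{i=0}^{L-1}\chi_i\omega^i:\ \chi_i\in\{0,1\}\Big\},\qquad K_L=2E_L-M_L .
\]

{\bf Step 1: colorings as common points of finite Cantor sets.}
Let $D=\rho_V$ and $L=2D$. Consider the affine functions $\ell(\theta)$ given by
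\begin{equation}\label{ells}
\theta,\qquad\theta+\sum_{\substack{0\leq i<L\\ i\notin\{\rho_1,\dots,\rho_V\}}}\omega^i,\qquad
\big(\omega^{D-\rho_j}+\omega^{D-\rho_k}+\omega^{D-\rho_l}\big)\theta-\omega^D,
\end{equation}
with one function of the third type for each triple $\{j,k,l\}$.

Suppose that two different strings of $L$ integer digits differ by at most 2 in each place. Then their values in powers of $\omega$ differ by at least $\omega^{L-1}(1-\frac{2\omega}{1-\omega})>4\omega^L$. Thus, for $\theta\in E_L$, the second function is in $E_L$ if all the nonzero digits of $\theta$ lie on the ruler, and is farther than $4\omega^L$ from $E_L$ otherwise. In the former case, color $k$ by the digit $\chi_{\rho_k}$. By the ruler property, a function of the third type has digit $\chi_{\rho_j}+\chi_{\rho_k}+\chi_{\rho_l}-1$ in place $D$, and digits in $\{0,1\}$ elsewhere. So it is in $E_L$ if the triple has both colors, and is farther than $4\omega^L$ from $E_L$ otherwise.

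Hence a colorable instance has a $\theta\in[0,2]$ with all $\ell(\theta)\in E_L$. Conversely, suppose that all $\ell(\theta)$ are within $\omega^L$ of $E_L$. Move $\theta$ to the nearest point of $E_L$. The slopes in \eqref{ells} are at most 3, so all the distances remain at most $4\omega^L$. Therefore the instance is colorable.

{\bf Step 2: a function that meets the parabola on $K_L$.}
Let $T(t)=(1-|t|)/\omega$ and $r_l=1-\omega M_{l-1}\in(0,1]$. Define
\[
g_0(t)=\frac{|t|}{1-\tau},\qquad g_l(t)=|t|+\max(|t|,r_l)-1+\omega^2g_{l-1}(T(t)).
\]
We claim that $g_l(t)=t^2$ on $K_l$, and that for all real $t$
\begin{equation}\label{par}
g_l(t)-t^2\geq\omega^l\dist(t,K_l)-(|t|-M_l)_+^2 .
\end{equation}
This is clear for $l=0$, where $K_0=\{0\}$. For $l\geq1$, write $t'=T(t)$. Then
\begin{gather*}
g_l(t)-t^2=(r_l-|t|)_++\omega^2\big(g_{l-1}(t')-t'^2\big),\qquad
\dist(t,K_l)=\omega\dist(t',K_{l-1}),\\
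\omega^2(|t'|-M_{l-1})_+^2=(r_l-|t|)_+^2+(|t|-M_l)_+^2 .
\end{gather*}
Since $(r_l-|t|)_+\leq1$, and since $|t|\geq r_l$ on $K_l$, both claims follow by induction.

Put $G(t)=g_L(t)+200(|t|-M_L)_+-t^2$ and $\Phi(\theta)=\sum_\ell G(2\ell(\theta)-M_L)$. For $|\theta|\leq30$, the arguments of $G$ lie in $[-200,200]$, where $G(t)\geq\omega^L\dist(t,K_L)$. By Step 1, $\Phi$ vanishes somewhere in $[0,2]$ if the instance is colorable. Otherwise, $\Phi\geq2\omega^{2L}$ on $[-30,30]$.

{\bf Step 3: decomposition into chains.}
A \emph{chain} is a function $(1-\zeta)\sum_{i<j}|\sigma_i|+|\sigma_j|$, where the $\sigma_i$ follow the recursion in \eqref{F} with affine offsets. Positive multiples of chains are chains, and so are their compositions with affine maps. Let $t_i=T^i(t)$. The numbers $(\zeta\omega)^it_i$ follow the recursion, and the last offset can be shifted freely. So for every $r$,
\[
Q_j^r(t)=(1-\zeta)\sum_{i<j}(\zeta\omega)^i|t_i|+(\zeta\omega)^j|t_j-r|
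\]
is a chain. We have
\[
g_L+\sum_{i<L}\omega^{2i}=\sum_{j<L}\frac{\tau^j}{2}\Big(Q_j^{r_{L-j}}+Q_j^{-r_{L-j}}\Big)+\frac{\tau^L}{1-\tau}\,Q_L^0 .
\]
To check this, compare the terms in each $t_i$, using $|t-r|+|t+r|=2\max(|t|,r)$ for $r\geq0$, $\tau\zeta\omega=\omega^2$, and $(1-\zeta)\tau/(1-\tau)=1$. Likewise, $(|t|-M_L)_+$ is a sum of two chains and a constant. Thus $\Phi$ is a sum of polynomially many chains and a quadratic polynomial $q(\theta)$.

{\bf Step 4: concatenation.}
List the offsets of all the chains in one sequence, with $H$ zeros after each chain. A chain with last term $\sigma_j$, run on its own with this padding, has $(1-\zeta)\sum|\sigma_i|$ equal to its value minus $\zeta^{H+1}|\sigma_j|$. The next chain would start afresh if its first offset were increased by $\zeta^{H+1}|\sigma_j|$. Also, $(1-\zeta)\sum|\sigma_i|$ is 1-Lipschitz in each offset, because the recursion contracts by $\zeta$. Hence, for the whole sequence,
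\[
\Big|q+(1-\zeta)\sum_i|\sigma_i|-\Phi\Big|\leq2\zeta^{H+1}\cdot(\text{sum of the values of the chains}).
\]
For a polynomially large $H$, this is at most $\omega^{2L}/2$ on $[-30,30]$. Finally, multiply all the $c_i$ by $\varphi\omega^{-2L}$, and take $b=\omega^{-2L}q-\frac12$. Then $\omega^{-2L}\Phi-1\leq F\leq\omega^{-2L}\Phi$ on $[-30,30]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:four}]
Take the offsets of Lemma \ref{lem:col}. List the scaled cell variables of Section \ref{sec:cells} as $v_{n+1},\dots,v_m$, and let $x^\circ=(1,\varphi,1,1,0,\dots,0)$. The cell system becomes
\begin{equation}\label{sys}
p_tv_t\geq0,\qquad q_tr_t\geq0,\qquad r_t:=(x^\circ*v)_t+a_t+a'_t\theta+a''_t\theta^2,
\end{equation}
with $p_t,q_t\in\{-1,0,1\}$. Where no inequality is imposed, in particular for $t\leq n$, the corresponding coefficients are zero. The term $\theta^2$ occurs only in $R_4$ of cell 1. The time of this output is that of $\alpha$ in cell 2, which is unconstrained. Hence $p_ta''_t=0$ for all $t$.

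Write $\|v\|=\max_{t>n}|v_t|$. By the two lemmas, we can compute an integer $K\geq1$, with polynomially many bits, that bounds all $|a_t|,|a'_t|,|a''_t|$ and has the following properties.
\begin{itemize}
\item[(a)] If the instance is colorable, then \eqref{sys} has a solution with $|\theta|\leq2$ and $\|v\|\leq K$.
\item[(b)] If $|\theta|\leq30$ and \eqref{sys} is violated by at most $\xi$, then $\|v\|\leq K(1+\xi)$. If moreover $\xi<1/K$, then the instance is colorable.
\end{itemize}

{\bf The record.} Put $\xi_0=1/(10K)$, $\eta=10^{-4}K^{-2}$, $\Delta=10K/\eta$ and $w_t=a''_t/\eta$. Define
\[
u^\circ_t=\frac{a'_t-(x^\circ*w)_t}{\eta}\quad(t>n),\qquad u^\circ_n=\frac{\Delta}{4\eta},\qquad
u^\circ_0=\frac{6n\Delta}{\xi_0}\Big(3\Delta+\max_{t\geq1}|u^\circ_t|\Big),
\]
and $u^\circ_t=0$ at the other times. Let $y^\circ=x^\circ*u^\circ-a$ and $x(\theta)=x^\circ+(\eta\theta,0,\dots,0)$. For $u=u^\circ+\theta w+v$, expanding the product gives
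\begin{equation}\label{key}
(x(\theta)*u)_t=y^\circ_t+r_t+\eta\theta v_t\qquad(t>n).
\end{equation}
Let $\qu_t$ and $\qy_t$ be multiples of $\xi_0$ within $\xi_0$ of $u^\circ_t+p_t\Delta$ and $y^\circ_t+q_t\Delta$, respectively. Let $\Delta_u=\Delta_y=\Delta+2\xi_0$. This record is computable in polynomial time.

{\bf Case 1: the instance is colorable.} Take $\theta,v$ from (a), with $v_t=0$ for $t\leq n$, and put $u=u^\circ+\theta w+v$. If $p_t\neq0$, then $w_t=0$ and $0\leq p_tv_t\leq K$. If $p_t=0$, then $|\theta w_t+v_t|\leq\Delta$. In both cases the input bound holds. For $t>n$, we have $|r_t|\leq12K\leq\Delta$, $q_tr_t\geq0$ and $|\eta\theta v_t|\leq\xi_0$, so the output bound follows from \eqref{key}. The output equals $y^\circ_t$ for $t<n$, and $y^\circ_n+\theta\Delta/4$ for $t=n$. Thus $x(\theta)\in\D$, and $x(\theta)$ is non-negative.

{\bf Case 2: a feasible pair $(x,u)$ exists.} We allow the larger noise bound $\Delta+3\xi_0$. Then
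\begin{equation}\label{box}
|u_t-u^\circ_t-p_t\Delta|\leq\Delta+4\xi_0,\qquad|(x*u)_t-y^\circ_t-q_t\Delta|\leq\Delta+4\xi_0 .
\end{equation}
Each of the outputs $1,\dots,n$ involves exactly one nonzero entry of $u^\circ$. So $u_n^\circ|x_0-1|$ and $u_0^\circ|x_j-x^\circ_j|$, $j\geq1$, are at most $1.01\Delta(1+\|x\|_1)$. Since $u_0^\circ\geq n\Delta/\eta$, we get $\|x-x^\circ\|_1\leq5.05\eta(1+\|x\|_1)$. Hence $1+\|x\|_1\leq5.7$ and $\|x-x^\circ\|_1<10^{-2}$. It follows that $x_0=1+\eta\theta$ with $|\theta|\leq24$, and that $|x_j-x^\circ_j|\leq6\Delta/u_0^\circ$ for $j\geq1$.

By the choice of $u_0^\circ$, replacing $x$ by $x(\theta)$ changes each output with $t>n$ by at most $\xi_0$. Put $v=u-u^\circ-\theta w$. By \eqref{key} and \eqref{box}, system \eqref{sys} is violated by at most $\xi=5\xi_0+30\eta\|v\|$. Property (b) gives $\xi\leq5\xi_0+30\eta K(1+\xi)$, so $\xi<1/K$. By (b) again, the instance is colorable.
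\end{proof}

\subsection{Analysis for low-precision data}
The records of Theorem \ref{th:four} contain long numbers, and their feasible sets are very small. We now remove both features, at the price of a larger constant $n$.

Recall the moment relaxation of order $d$ \cite{las01} for \eqref{fps}. It asks for a linear functional $\mathcal E$ on the polynomials in $(x,u)$ of degree at most $2d$, with $\mathcal E(1)=1$, $\mathcal E(f^2)\geq0$ and $\mathcal E(gf^2)\geq0$. Here $g\geq0$ ranges over the scalar constraints in \eqref{fps}, and $f$ over all the polynomials of admissible degree. Sparse relaxations of the same order, as in \cite{cpr12}, impose a subset of these conditions.

\begin{theorem}\label{th:bits}
There are constants $n_0$ and $B$, and a fixed segment in one orthant of $\R^{n_0}$, with the following property. Consider only the records with $n=n_0$, $\Delta_u=1$, $\Delta_y=B$, integer samples in $[-2B,2B]$, and $\D$ contained in the segment. Then:
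\begin{enumerate}
\item Validation is NP-hard.
\item Even if a point of $\D$ is given, it is NP-hard to approximate the uncertainty intervals, or the value of the dynamic $\ell_1$ problem, with additive error $1/3$.
\item $\D$ can consist of $2^{\Omega(m)}$ isolated points.
\item $\D$ can be empty while a moment relaxation of order $\Omega(\sqrt m)$ is feasible.
\end{enumerate}
\end{theorem}

The proof uses a general simulation. A \emph{program} has parameters $\theta\in[0,1]^p$, registers $v_{i,j}\in[-1,1]$ for $0\leq i\leq N$ and $1\leq j\leq J$, and instructions
\begin{equation}\label{instr}
\sum_{j=1}^Ja_{kj}(\theta)\,v_{i-\delta_{kj},\,j}\geq b_k,\qquad k=1,\dots,K .
\end{equation}
Here $\delta_{kj}\in\{0,1\}$ and $b_k\in\mathbb Z$. Each $a_{kj}$ is affine, has integer coefficients, and does not change sign on $[0,1]^p$. Each coordinate of $\theta$ occurs among the $a_{kj}$. A \emph{schedule} lists the pairs $(i,k)$, $i\geq1$, for which \eqref{instr} is imposed. Let $\Theta$ be the set of $\theta$ for which these inequalities have a solution. An equation counts as two instructions. An inequality that contains both $v_{i-1,j}$ and $v_{i,j}$ takes the form \eqref{instr} once we add a register for the delayed copy.

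\begin{lemma}\label{lem:comp}
From the instructions alone, one can compute integers $n,B$ and an injective affine map $x(\theta)$ into one orthant of $\R^n$, whose coordinates are the $a_{kj}(\theta)$ and zeros. For any schedule, one can then compute a record with $\Delta_u=1$, $\Delta_y=B$, integer samples in $[-2B,2B]$, $m=O(n(n+N))$ and $\D=x(\Theta)$. Both computations take polynomial time.
\end{lemma}
\begin{proof}
Take the ruler with $K$ marks, and put $P=2J\rho_K$ and $n=2P$. Let $x(\theta)$ have the coefficient $a_{kj}(\theta)$ at lag $J\rho_k-j+P\delta_{kj}$, and zero at the other lags. These lags are distinct. Let $X=x([0,1]^p)$, and choose $\epsilon\in\{\pm1\}^n$ with $\epsilon_lx_l\geq0$ on $X$. The measurements not specified below are zero, and the time origin is fixed at the end.

{\bf Fixing the parameters.} Let $g^Tx\geq c$ be an integer inequality valid on $X$. Reserve for it a separate window of $n$ inputs, ending at a time $t$. Set $\qu_{t-l}=g_l-\epsilon_l$ and $\qy_t=c+B$. Every $x\in\D$ then satisfies
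\[
g^Tx+\nu(x)\geq c,\qquad\nu(x):=\sum_l(|x_l|-\epsilon_lx_l)\geq0 .
\]
First use the $n$ inequalities $4n\epsilon_lx_l\geq0$. They give $2n(|x_l|-\epsilon_lx_l)\leq\nu(x)$ for each $l$, and summing yields $\nu(x)=0$. Then use $O(n)$ inequalities that define $X$. We obtain $\D\subseteq X$.

{\bf Running the program.} In another part of the record, identify $v_{i,j}$ with $u_{Pi+j}$. For each scheduled pair $(i,k')$, set $\qy_t=b_{k'}+B$ at $t=Pi+J\rho_{k'}$. In this output, the coefficient $a_{kj}$ multiplies the input at time
\[
P(i-\delta_{kj})+j+J(\rho_{k'}-\rho_k).
\]
For $k=k'$, this is the register required by \eqref{instr}. For $k\neq k'$, it is not a register, and by the ruler property its time determines $(j,k',k,i)$. We may therefore set its measurement to $-\epsilon_l$, where $l$ is the lag of $a_{kj}$. This input can be zero, and its contribution to the output is never positive. Hence the output bound implies \eqref{instr}, and $\D\subseteq x(\Theta)$.

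Conversely, let $\theta\in\Theta$. Use a solution for the registers, $u_{t-l}=g_l$ in the reserved windows, and zero elsewhere. All the input bounds and the lower bounds just imposed hold. The inputs, the outputs and the constants $c,b_k$ are bounded in terms of the instructions alone. Taking $B$ above this bound makes all the other output bounds hold.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:bits}]
Take a Boolean formula in $\chi_0,\dots,\chi_{V-1}$ whose clauses contain at most four distinct variables. For each clause, schedule a fresh copy of \eqref{km}, together with
\[
w_0=0,\qquad4w_{i+1}=4w_i+\ell_i,\qquad32w_V\geq7 .
\]
Here $\ell_i$ is $s_i$ if $\chi_i$ is a literal of the clause, $1-s_i$ if its negation is, and 0 otherwise. A register fixed at 1 serves to impose $s_0=\theta$. The set of instructions does not depend on the formula. We add one instruction that is never scheduled, with a large multiple of $1-\theta$ as a coefficient, so that $\|x(\theta)\|_1$ has slope at most $-1$ in $\theta$.

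By Section \ref{sec:ex}, all the copies read the same $\chi$. The sum $\sum\ell_i$ is at least $7/8$ if the clause is satisfied, and at most $4/8$ otherwise. So $\Theta$ is in bijection with the satisfying assignments. Lemma \ref{lem:comp} now gives claim 1. A single copy of \eqref{km} gives claim 3.

For claim 2, take a 3-SAT formula in $\chi_1,\dots,\chi_{V-1}$. Add the literal $\neg\chi_0$ to each clause, and add the clauses $\chi_0\vee\neg\chi_i$ for $i\geq1$. The zero assignment gives $0\in\Theta$. Any other point of $\Theta$ has $\theta\geq7/8$, and one exists exactly when the original formula is satisfiable. The claim follows because $\theta$ is a coordinate of $x(\theta)$, and because of the slope of $\|x(\theta)\|_1$.

For claim 4, we use the theorem of Grigoriev \cite{gri01} and Schoenebeck \cite{sch08}. For large $W$, there is an unsatisfiable 3-SAT formula with $W$ variables and $O(W)$ clauses that admits the following. There is a linear functional $\mathcal E$ on the polynomials of degree at most $cW$, with $c>0$ constant, such that $\mathcal E(1)=1$ and $\mathcal E$ is non-negative on squares. It vanishes on the multiples of $\chi^2-\chi$ for each variable, and on the multiples of the indicator that a given clause is false.

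Take $V=2W$, and write this formula in the even digits. Then $\D=\emptyset$ and $m=O(W^2)$. Setting $\chi_{2l+1}=\chi_{2l}$ in \eqref{digits} leads to the substitution
\[
s_{2l}=\tfrac78\chi_{2l}+\tfrac1{64}s_{2l+2},\qquad
s_{2l+1}=\chi_{2l}\big(1-\tfrac18s_{2l+2}\big)+\tfrac18(1-\chi_{2l})s_{2l+2},
\]
with $s_V=0$, $z_i=s_i(1-s_i)$ and $\theta=s_0$. The pair $(x,u)$ built in the proof of Lemma \ref{lem:comp} becomes a polynomial function of $\chi$ of bounded degree.

Call a polynomial \emph{evident} if it is a non-negative combination of products of boundedly many factors $\chi_i$ and $1-\chi_i$, modulo bounded-degree multiples of the above equations. Each such product equals its own square modulo these equations. So $\mathcal E(gf^2)\geq0$ for evident $g$ and $\deg f\leq cW/2-C$. It remains to check that all the constraints of \eqref{fps} become evident.

By backward induction, $s_{2l}-\frac78\chi_{2l}$ and $1-s_{2l}-\frac78(1-\chi_{2l})$ are evident. Hence so are $v$ and $1-v$ for every register $v$, and so is $32w_V-7$, by the clause equation. The equations of the program hold modulo $\chi^2-\chi$. The two slacks in \eqref{km} are $\chi_i(8-2s_{i+1})$ and $(1-\chi_i)(8-2s_{i+1})$. Every other constraint is a multi-affine function of $\theta$ and at most $n_0$ registers, and is non-negative on the unit cube. It is therefore a non-negative combination of products of these quantities and their complements to 1. Composing $\mathcal E$ with the substitution gives a feasible point of the relaxation of order $\Omega(W)$.
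\end{proof}

\begin{remark}\label{rem:etr}
If $n$ is part of the input, validation is complete for the existential theory of the reals. Membership is clear from \eqref{fps}. Solvability of quadratic equations in $[0,1]^p$ is complete for this class, by rescaling the problem ETR-INV of \cite{aam22}. Introduce registers $v_0=1$, $v_j=\theta_jv_0$ and $v_{jl}=\theta_lv_j$. The equations become linear in the registers, and Lemma \ref{lem:comp} makes $\D$ an affine copy of their solution set.
\end{remark}

\section{Algorithmic results}\label{sec:alg}
We use the following facts from real algebraic geometry \cite{bpr06}. Fix the number of variables, and take a family of integer polynomials. The realizable sign patterns of the family can be listed, with a sample point for each, in time polynomial in the number, degree and bit length of the polynomials. A linear function can be optimized over each sign class within the same bound.

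\subsection{Three parameters}
\begin{theorem}\label{th:three}
For $n\leq3$, one can write $\D$ as a union of explicit sign classes in time $m^{O(\log^2m)}$ times a polynomial in the length of the record. Validation, the uncertainty intervals and the dynamic $\ell_1$ problem are solved within the same bound.
\end{theorem}
The reason is that, for $n=3$, inequalities in two inputs suffice to prove infeasibility. Let $U_j$ and $Y_t$ be the intervals allowed for $u_j$ and $y_t$. For $\lambda\in\R^m$, extended by zeros, put $\mu_j=x_0\lambda_j+x_1\lambda_{j+1}+x_2\lambda_{j+2}$. Then $\sum_t\lambda_t(x*u)_t=\sum_j\mu_ju_j$. If $\lambda$ is supported on $[p,q]$, every feasible $u$ therefore satisfies
\begin{equation}\label{basic}
\mu_{p-2}u_{p-2}+\mu_qu_q\leq\sum_{t=p}^q\max(\lambda_tY_t)-\sum_{j=p-1}^{q-1}\min(\mu_jU_j).
\end{equation}
Let $T_{pq}(x)$ be the square tridiagonal matrix that maps $(\lambda_p,\dots,\lambda_q)$ to $(\mu_{p-1},\dots,\mu_{q-1})$. We call \eqref{basic} \emph{basic} if $\lambda$ or $-\lambda$ is a column of the adjugate of $T_{pq}(x)$.

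\begin{lemma}\label{lem:path}
If $x\notin\D$, there are indices $j_0<\dots<j_r$, $r\leq m$, such that the basic inequalities on the pairs $(u_{j_{i-1}},u_{j_i})$ contradict the conditions $u_{j_0}\in U_{j_0}$ and $u_{j_r}\in U_{j_r}$.
\end{lemma}
\begin{proof}
By separation, some $\lambda$ satisfies
\begin{equation}\label{sep}
\sum_t\max(\lambda_tY_t)<\sum_j\min(\mu_jU_j).
\end{equation}
Both sides are linear on each orthant of the space of pairs $(\lambda,\mu)$. Every vector of a subspace is a sum of vectors of minimal support lying in its own orthant \cite[Section 22]{roc70}. So we may take $(\lambda,\mu)$ of minimal support. Its zero entries then determine it up to scale.

Split the support of $\lambda$ into $r$ maximal intervals, called runs. Regard the vanishing entries of $\mu$ as equations for the nonzero entries of $\lambda$. If $j+1$ lies in a run $[p,q]$, then $\mu_j$ is a row of $T_{pq}$ and involves only that run. The vanishing rows have rank at most $q-p$, since $\lambda$ is nonzero on the run. If $\lambda_{j+1}=0$, a nontrivial equation $\mu_j=0$ must link two runs separated by one zero. There are at most $r-1$ such links.

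The solution space has dimension one. So the rank is exactly $q-p$ on each run, and all $r-1$ links are present. The first fact makes $\lambda$ a multiple of a column of the adjugate on each run. By the second, the inputs shared by consecutive runs cancel when we add the inequalities \eqref{basic} of the runs. By \eqref{sep}, the sum contradicts the bounds on the two extreme inputs.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:three}]
It suffices to treat $n=3$, since extra coefficients can be set to zero. We combine the doubling method of \cite{lmr90} with a parametric simulation in the style of \cite{mul99}.

First fix $x$. For $i<j$, let $P_{ij}$ be the rectangle $U_i\times U_j$ cut by the $O(m)$ basic inequalities on $(u_i,u_j)$. In one round, intersect each $P_{ij}$ with all the polygons
\begin{equation}\label{compose}
\{(u_i,u_j):\ \exists u_l,\ (u_i,u_l)\in P_{il},\ (u_l,u_j)\in P_{lj}\},\qquad i<l<j.
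\end{equation}
A feasible $u$ survives every round. After $\lceil\log_2m\rceil$ rounds, every path in Lemma \ref{lem:path} has been composed. Hence $x\in\D$ exactly when no polygon becomes empty.

Compute \eqref{compose} by Fourier--Motzkin elimination, and delete the redundant inequalities one at a time. If each polygon has at most $N$ inequalities, then \eqref{compose} is the projection of a polytope in $\R^3$ with at most $2N$ inequalities. This polytope has $O(N)$ vertices, so $O(N)$ inequalities remain. A round thus multiplies $N$ by $O(m)$, and $N\leq m^{O(\log m)}$ throughout.

Now run the procedure with $x$ as an unknown. Once the signs of the $\lambda_t$ and $\mu_j$ in \eqref{basic} are fixed, the initial coefficients are polynomials in $x$ of degree $O(m)$. An elimination at most doubles the degrees, and multiplies the bit lengths by a constant, so both stay polynomial. Each elimination depends only on the signs of the coefficients. Redundancy and emptiness in the plane depend only on the signs of the minors of the matrix of inequalities, right-hand sides included.

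Before each of these $O(\log m)$ stages, branch on the realizable sign patterns of the polynomials that it needs, together with those already met on the branch. There are $m^{O(\log m)}$ polynomials, hence $m^{O(\log m)}$ patterns. The resulting tree has $m^{O(\log^2m)}$ leaves, and $\D$ is the union of the sign classes of the leaves with no empty polygon. Optimizing over each class, in each of the eight orthants, solves the three problems.
\end{proof}

\subsection{Fixed order with enlarged noise bounds}
The next result also covers ARX models $y_t=\sum_pa_py_{t-p}+\sum_qb_qu_{t-q}$. For them, $x=(a,b)$ is in $\D$ if some trajectory of the model lies within the noise bounds of the record. Let $\D_\varepsilon$ be the feasible set when both bounds are multiplied by $1+\varepsilon$.
\begin{theorem}\label{th:eps}
Fix the number of parameters of an FIR or ARX model. Given a record and a rational $\varepsilon\in(0,1)$, one can compute a union of sign classes $\widehat\D$ with $\D\subseteq\widehat\D\subseteq\D_\varepsilon$, in time polynomial in the input length and in $1/\varepsilon$.
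\end{theorem}
\begin{proof}
Let $\delta\in\R^N$ collect all the errors, each divided by its bound. The model reads $M(x)\delta=r(x)$, with $M$ and $r$ affine in $x$. The matrix $M(x)$ has full row rank, because equation $t$ is the first to contain $y_t$. Let $\Pi(x)$ be the orthogonal projector onto its kernel, and let $\delta_0(x)$ be the solution of minimum $\ell_2$ norm. Their entries are rational functions of degree $O(m)$, with the positive denominator $\det MM^T$, and are computable in polynomial time. We have $x\in\D$ if and only if $\delta=\Pi(x)\delta+\delta_0(x)$ for some $\|\delta\|_\infty\leq1$. In that case all the entries of $\Pi$ and $\delta_0$ lie in $[-N,N]$.

Let $\xi=\varepsilon/(2N+2)$. Compare each entry with each multiple of $\xi$ in $[-N-1,N+1]$. This splits the parameter space into polynomially many sign classes. Discard those on which some entry falls outside the grid. On each other class, the entries are within $\xi$ of constant arrays $\widehat\Pi,\widehat\delta_0$. Include the class in $\widehat\D$ if the LP
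\[
\|\delta\|_\infty\leq1,\qquad\|\delta-\widehat\Pi\delta-\widehat\delta_0\|_\infty\leq\varepsilon/2
\]
is feasible. Rounding changes $\Pi\delta+\delta_0$ by at most $(N+1)\xi=\varepsilon/2$ in each entry, so every class that meets $\D$ is included. For $x$ in an included class, $\Pi(x)\delta+\delta_0(x)$ solves the model equations and is within $\varepsilon$ of $\delta$. Hence $x\in\D_\varepsilon$.
\end{proof}
\begin{remark}
Gridding the parameters, or the treewidth method of \cite{bm18}, needs a prior box for $x$ and has a cost that grows polynomially with the signal-to-noise ratio. Theorem \ref{th:eps} needs no box, and its cost grows polynomially with the logarithm of that ratio. For $n\geq4$, the dependence on $1/\varepsilon$ cannot be improved to a polynomial in $\log(1/\varepsilon)$ unless $\mathrm{P}=\mathrm{NP}$. Indeed, Case 2 in the proof of Theorem \ref{th:four} tolerates $\varepsilon=\xi_0/(2\Delta)$.
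\end{remark}

\section{Conclusions}\label{sec:con}
Known signs, or a fixed number of parameters, make static EIV regression tractable. Neither is enough once the Toeplitz structure of the errors is respected: exact validation is NP-hard from four positive coefficients on, while three coefficients can be handled in quasi-polynomial time. For a fixed order, a small tolerance on the noise bounds restores tractability.

The lower bounds concern worst-case records, and say nothing about random inputs or random errors. We do not know whether $n=3$ is solvable in polynomial time, nor whether Theorem \ref{th:bits} holds with $n_0=4$.

\end{document}
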